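# The Reference Frame Cost of Beating Keyl's Rate in Covariant Quantum State Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** For covariant tomography on $n$ copies of a $d$-dimensional state $\rho$, the best exponential rate at which a wrong estimate $\sigma$ can be suppressed is Keyl's rate. Without covariance, the supremum is the quantum relative entropy $D(\sigma\|\rho)$. We ask how much of this gap is closed when a covariant measurement may also act on a reference frame of $\kappa n$ qudits. We show that the optimal rate equals $D(\sigma\|\rho)$ for every $\rho$ if and only if $\kappa\ge d\lambda_{\max}(\sigma)-1$. Thus $d-1$ frame qudits per sample are necessary and sufficient to remove the cost of covariance at every pair of states.

For invertible $\rho$ not commuting with $\sigma$, we prove two further results. Fully separable frames leave a gap of order exactly $1/\kappa$ as $\kappa\to\infty$, and never close it. As $\kappa\to0$, the best frames improve on Keyl's rate by $\kappa\log(1/\kappa)+O(\kappa)$, and frames of $o(n)$ qudits give no improvement.

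## 1 Introduction

### 1.1 Informal Overview

A tomography protocol measures $\rho^{\otimes n}$ and reports a point in the state space $\mathcal D_d$ of $\mathbb C^d$. It has *rate function* $I$ if reports near $\sigma$ have probability roughly $e^{-nI(\sigma\|\rho)}$. Grootveld, Maloney, Pollack and Wu [1] determined how large $I$ can be for two classes of consistent protocols.

Over all such protocols, the supremum of $I(\sigma\|\rho)$ is $D(\sigma\|\rho)=\operatorname{Tr}\sigma(\log\sigma-\log\rho)$. Over covariant protocols, which have no preferred basis, it is the rate of Keyl's protocol [2]. In a basis where $\sigma=\operatorname{diag}(x)$ with $x_1\ge\dots\ge x_d$, this rate is

$$
S^{\rm Keyl}(\sigma\|\rho)=L(\rho)-H(x),\qquad L(\rho):=-\sum_{k=1}^d(x_k-x_{k+1})\log\Delta_k(\rho).\tag{1}
$$

Here $x_{d+1}=0$, $H$ is the Shannon entropy, and $\Delta_k$ is the $k$th leading principal minor. For invertible $\rho$, the two answers differ whenever $\sigma$ and $\rho$ do not commute [1].

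Knowing a basis therefore improves the error exponent. Such knowledge can be carried by a physical system, called a quantum reference frame [3]. We ask how large that system has to be.

We give the measuring device $m_n$ extra qudits in a state $\omega_n$, prepared independently of the unknown state. The device itself remains covariant. It applies a covariant POVM $E_n$ to all $n+m_n$ qudits, and its estimate has the law

$$
\mu_n^\rho(A)=\operatorname{Tr}E_n(A)(\rho^{\otimes n}\otimes\omega_n).\tag{2}
$$

Let $S_\kappa(\sigma\|\rho)$ be the supremum of $I(\sigma\|\rho)$ over consistent protocols of this form with $\limsup m_n/n\le\kappa$. As in [1], the supremum is pointwise: the protocol may be designed for the pair $(\sigma,\rho)$, but it must be consistent on every state. The results of [1, 2] give

$$
S^{\rm Keyl}(\sigma\|\rho)\le S_\kappa(\sigma\|\rho)\le D(\sigma\|\rho).\tag{3}
$$

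Our main result is that the upper bound is reached at a finite and explicit frame size.

**Theorem 1.1 (Threshold).** *Let $\sigma\in\mathcal D_d$ and $\kappa\ge0$. Then $S_\kappa(\sigma\|\rho)=D(\sigma\|\rho)$ for all $\rho\in\mathcal D_d$ if and only if*
$$
\kappa\ge\kappa_c(\sigma):=d\,\lambda_{\max}(\sigma)-1 .
$$
*If $\kappa<\kappa_c(\sigma)$, then $S_\kappa(\sigma\|\rho)<D(\sigma\|\rho)$ on a nonempty open set of invertible states $\rho$.*

The largest value of $\kappa_c$ is $d-1$. For a qubit, $\kappa_c(\sigma)$ is the length of the Bloch vector. In general it is the least $\kappa$ for which some state $\tau$ satisfies $\sigma+\kappa\tau=(1+\kappa)\mathbf 1/d$. In other words, the frame must be large enough to cancel the polarization of a sample in the state $\sigma$.

The simplest frames consist of many copies of known states. These never suffice. Define $S^{\rm sep}_\kappa$ like $S_\kappa$, with each $\omega_n$ required to be a mixture of product states of its qudits.

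**Theorem 1.2 (Separable frames).** *Suppose $\rho$ is invertible and $[\sigma,\rho]\ne0$. There are $c,C>0$, depending on $\sigma$ and $\rho$, such that for all $\kappa>0$,*
$$
\frac{c}{1+\kappa}\le D(\sigma\|\rho)-S_\kappa^{\rm sep}(\sigma\|\rho)\le\frac C\kappa .
$$

The last theorem shows how far the covariance hypothesis in the converse of [1] can be relaxed.

**Theorem 1.3 (Small frames).** *Suppose $\rho$ is invertible. Then $S_0(\sigma\|\rho)=S^{\rm Keyl}(\sigma\|\rho)$. If also $[\sigma,\rho]\ne0$, then as $\kappa\downarrow0$,*
$$
S_\kappa(\sigma\|\rho)=S^{\rm Keyl}(\sigma\|\rho)+\kappa\log\frac1\kappa+O(\kappa),
$$
*where the implied constant depends on $\sigma$ and $\rho$.*

For these pairs, Keyl's bound survives every sublinear frame and is beaten at every positive frame ratio. The coefficient of $\kappa\log(1/\kappa)$ is one, whatever the dimension and the states.

### 1.2 Outline of Proof

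**Step I: Reduction to invariant tests.** Asking whether the estimate is near $\sigma$ gives a test on sample and frame that commutes with the stabilizer of $\sigma$. Conversely, such a test can be built into a covariant protocol, provided that it accepts $\sigma^{\otimes n}$ for every orientation of the frame.

**Step II: Flagged frames.** Our frames are superpositions of a main branch and a branch of exponentially small amplitude, distinguished by an invariant flag. Under $\sigma^{\otimes n}$ the small branch is negligible. Under $\rho^{\otimes n}$ it interferes destructively with the main branch and cancels the dominant amplitudes for an error. A count of weights shows that ratios just above $\kappa_c$ allow the full cancellation. For small $\kappa$, an explicit polynomial gives a partial cancellation.

**Step III: Two converse bounds.** An invariant test cannot detect coherence between different total occupation numbers of sample and frame. Interpolation on a strip shows that the resulting loss is large if those numbers distinguish $\sigma$ from the states $\rho^{it}\sigma\rho^{-it}$. A frame that is too small, or separable, cannot hide this difference. For small $\kappa$ we use instead that an $m$-qudit frame produces polynomials of degree only $m$ on the diagonal torus.

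### 1.3 Related work and discussion

The endpoints of (3) are due to [1, 2]. Our passage from tests to protocols is a covariant version of the block construction in [1], and we follow that paper in using Cholesky factors to handle (1).

Hypothesis testing with invariant measurements was studied by Hiai, Mosonyi and Hayashi [4]. Hayashi and Fang [5] identified Keyl's rate as the Stein exponent against a torus orbit. Ferrezuelo-Oteo, Vazquez-Vilar and Koch [6] showed that it also limits unitarily invariant guarantees for universal tests. Hayashi and Cheng [7] found a different interpolation between $S^{\rm Keyl}$ and $D$. They use covariant measurements without a frame, and approach $D$ as the permitted type-I error tends to one. In our setting consistency forces that error to zero.

The closest earlier treatment of frames that we know is by Bunth and Vrana [8, Section 4.1.3]. They assist a symmetric test with $\kappa$ copies per sample of a fixed frame state, and compute strong converse exponents when the relevant orbits commute. We optimize over all frame states, including entangled ones, at vanishing type-I error. By Theorem 1.2, the threshold cannot be seen with product frames. Our converse bounds can be read as large deviation versions of the Wigner–Araki–Yanase limitation on measurements [9].

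Several tools are borrowed. Frames modeled on the regular representation appear in [10], and multiplicity spaces are used as ancillas in [11]. Tests built from two typical projections appear in [12]. Section 5 uses Hirschman's inequality [13] in the manner of the recovery bounds of [14].

**Open problems.** We do not know a closed form for $S_\kappa$ at intermediate $\kappa$. For an individual pair with $\rho$ invertible, Theorem 4.2 and Proposition 5.2 bound the ratio needed to reach $D$ from both sides, but the bounds need not agree. Singular $\rho$ is not treated in Theorems 1.2 and 1.3.

Section 2 introduces a typical subspace, and Section 3 gives the reduction to tests. Sections 4 and 5 prove Theorems 1.1 and 1.2, and Section 6 proves Theorem 1.3. Appendix A constructs the protocols and verifies their large deviation principle.

### Notation

- We fix $d\ge2$ and $\sigma=\operatorname{diag}(x)$ as in (1). Logarithms are natural.
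- We put $V_n=(\mathbb C^d)^{\otimes n}$, and $\tau_n=\tau^{\otimes n}$ for a state $\tau$ of one qudit. A unitary $U\in\mathrm U(d)$ acts on $V_n$ by $U^{\otimes n}$, which we also write as $U$.
- $G=\{h\in\mathrm U(d):h\sigma=\sigma h\}$ is the product of the unitary groups of the eigenspaces of $\sigma$.
- $\|\cdot\|$ and $\|\cdot\|_2$ are the operator and Hilbert–Schmidt norms, $|\cdot|$ is the Euclidean norm on $\mathbb R^d$, and $e_{ij}=|i\rangle\langle j|$.
- A *test* is an operator $0\le T\le\mathbf 1$. The binary relative entropy is $d_2(p\|q)$.

## 2 Preliminaries

### 2.1 Weights and standard inequalities

Let $P_\alpha$ project $V_n$ onto the span of the basis strings in which each letter $i$ occurs $\alpha_i$ times. Let $\Pi_\lambda$ be the Schur–Weyl projection for the Young diagram $\lambda$. These projections commute, and $\Pi_\lambda P_\alpha\neq0$ only if $\lambda$ majorizes $\alpha$.

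For a $d\times d$ matrix $a$, let $\widehat a=\frac1n\sum_{l=1}^n a^{(l)}$ be its average over the sample. On the range of $\Pi_\lambda$, the Casimir operator $n^2\sum_{i,j}\widehat e_{ji}\widehat e_{ij}$ equals $|\lambda|^2+\sum_{i<j}(\lambda_i-\lambda_j)$.

If a test accepts two states with probabilities $p$ and $q$, their relative entropy is at least

$$
d_2(p\|q)\ge p\log(1/q)-\log2.\tag{4}
$$

We also use the bounded differences inequality [15]. If $F$ is a function of $N$ independent variables, each of which can change it by at most $b$, then

$$
\log\mathbb E\,e^{u(F-\mathbb EF)}\le u^2Nb^2/8\qquad(u\in\mathbb R).\tag{5}
$$

### 2.2 A typical subspace

Define
$$
\mathcal C_n=\sum_{i,j}(\widehat e_{ij}-x_i\delta_{ij})^\dagger(\widehat e_{ij}-x_i\delta_{ij}).
$$
For $s>0$, let $\Lambda_s$ be the spectral projection $\{\mathcal C_n\le s\}$, and let $V(s)\subseteq V_n$ be its range.

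**Lemma 2.1.**

1. *$\Lambda_s$ commutes with $G$, $\sigma_n$, all $P_\alpha$ and all $\Pi_\lambda$. Moreover $\operatorname{Tr}\sigma_n(\mathbf 1-\Lambda_s)\le d/(ns)$.*
2. *If $\Lambda_s\Pi_\lambda P_\alpha\ne0$, then $|\alpha/n-x|\le\sqrt s$ and $|\lambda/n-x|\le\sqrt s$. Hence, given $\delta>0$, we have $\operatorname{Tr}\Lambda_s\le e^{n(H(x)+\delta)}$ for small $s$ and large $n$.*
3. *Every matrix $a$ satisfies $\|(\widehat a-\operatorname{Tr}\sigma a)\Lambda_s\|\le\|a\|_2\sqrt s$ and $\widehat a\,V(s)\subseteq V(s+2/n)$.*
4. *If $R$ is upper triangular with positive diagonal, then $R^{\otimes n}$ preserves $V(s)$. If $g^\dagger g=R^\dagger R$, then*
$$
\|g^{\otimes n}\Lambda_s\|^2\le\exp\big(-nL(g^\dagger g)+2n\sqrt s\,\|\log R\|_2\big).
$$

*Proof.* The operator $\mathcal C_n$ is $n^{-2}$ times the Casimir operator, plus $|x|^2-2\widehat\sigma$. It therefore commutes with $G$, and on the range of $\Pi_\lambda P_\alpha$ it is the scalar

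$$
|\lambda/n|^2+n^{-2}\sum_{i<j}(\lambda_i-\lambda_j)-2x\cdot\alpha/n+|x|^2.\tag{6}
$$

Adding variances gives $\operatorname{Tr}\sigma_n\mathcal C_n=(d-|x|^2)/n$, so item 1 follows from Markov's inequality.

Majorization gives $|\alpha|\le|\lambda|$ and $x\cdot\alpha\le x\cdot\lambda$. Thus (6) dominates both $|\alpha/n-x|^2$ and $|\lambda/n-x|^2$. Together with $\operatorname{Tr}P_\alpha\le e^{nH(\alpha/n)}$, this proves item 2.

The norm bound in item 3 is the Cauchy–Schwarz inequality for $\sum a_{ij}(\widehat e_{ij}-x_i\delta_{ij})$. The operator $\widehat e_{ij}$ preserves $\lambda$ and changes (6) by $2(x_j-x_i)/n\le2/n$, which gives the inclusion.

This change is nonpositive when $i\le j$. So $\widehat a$ preserves $V(s)$ for the upper triangular matrix $a=\log R$, and $R^{\otimes n}=e^{n\widehat a}$ does too. By item 3,
$$
\|g^{\otimes n}\Lambda_s\|=\|R^{\otimes n}\Lambda_s\|\le\exp\big(n\operatorname{Tr}\sigma a+n\|a\|_2\sqrt s\big).
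$$
Finally $\Delta_k(R^\dagger R)=R_{11}^2\cdots R_{kk}^2$, so $L(R^\dagger R)=-2\sum_kx_k\log R_{kk}=-2\operatorname{Tr}\sigma a$. ∎

## 3 General framework for tomography with a reference frame

A *frame-assisted protocol* consists of states $\omega_n$ on $V_{m_n}$ and POVMs $E_n$ on $V_n\otimes V_{m_n}$ with outcomes in $\mathcal D_d$. We require $E_n(UAU^\dagger)=UE_n(A)U^\dagger$ for all Borel sets $A$ and all $U\in\mathrm U(d)$.

The protocol is *consistent* if the laws (2) converge weakly to $\delta_\rho$ for every $\rho$. It has *rate function* $I$ if, for every $\rho$, they satisfy the large deviation principle (LDP). This means that $I(\cdot\|\rho)$ is lower semicontinuous and that, for open $O$ and closed $F$,
$$
\liminf_n\tfrac1n\log\mu_n^\rho(O)\ge-\inf_OI(\cdot\|\rho),\qquad\limsup_n\tfrac1n\log\mu^\rho_n(F)\le-\inf_FI(\cdot\|\rho).
$$

Keyl's protocol is covariant, needs no frame, and has rate function $S^{\rm Keyl}$, which vanishes exactly on the diagonal [2, Theorem 3.2]. The rate function of any consistent protocol, covariant or not, is at most $D$ [1, Section 5]. These two facts give (3).

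**Definition 3.1.** Fix $(\sigma,\rho)$. A number $a$ is *$\kappa$-attainable* if there are states $\omega_n$ on $V_{m_n}$ with $\limsup m_n/n\le\kappa$, and tests $T_n$ on $V_n\otimes V_{m_n}$ commuting with $G$, such that

$$
\min_{U\in\mathrm U(d)}\operatorname{Tr}T_n(\sigma_n\otimes U\omega_nU^\dagger)\to1,\qquad\operatorname{Tr}T_n(\rho_n\otimes\omega_n)\le e^{-na}\ \text{ for large }n.\tag{7}
$$

It is *weakly $\kappa$-attainable* if this holds with $U=\mathbf 1$ in place of the minimum.

**Proposition 3.2 (Protocols and tests).**

1. *Every $a<S_\kappa(\sigma\|\rho)$ is weakly $\kappa$-attainable.*
2. *Let $\sigma\ne\mathbf 1/d$ and $\kappa,\kappa'>0$. If $a$ is $\kappa'$-attainable, then $S_\kappa(\sigma\|\rho)\ge\min\{1,\kappa/\kappa'\}\,a$.*

*Both statements hold for $S^{\rm sep}_\kappa$ if the states $\omega_n$ are restricted to be fully separable.*

*Proof.* For item 1, lower semicontinuity gives a closed trace-norm ball $F$ about $\sigma$ with $\inf_FI(\cdot\|\rho)>a$, for a suitable protocol. The ball is $G$-invariant, so $T_n=E_n(F)$ commutes with $G$. Consistency and the LDP upper bound give the two required estimates. Item 2 is proved in Appendix A. ∎

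## 4 Frames achieving the relative entropy

We view an element $\xi$ of $\mathcal L(V_n)\otimes V_m$ as a map $V_n\to V_n\otimes V_m$. For $\phi\in V_m$, the partial inner product $\langle\phi|\xi\rangle$ is an operator on $V_n$. Given $s>0$, put
$$
Z=\Lambda_s\sigma_n^{1/2}.
$$
By Lemma 2.1, $Z$ commutes with $G$ and $\|Z-\sigma_n^{1/2}\|_2\to0$.

Both of our entangled constructions rest on the next lemma.

**Lemma 4.1 (Flagged frames).** *Fix $s>0$ and $c\in\mathbb R$. Let $m=m_n$ satisfy $\limsup m/n\le\kappa$, and let $0<\varepsilon_n\to0$. Suppose that for large $n$ there are unit vectors $\psi_0,\psi_1\in V_m$ with the following property. For every unit $\phi\in V_m$ there is $\xi\in\mathcal L(V_n)\otimes V_m$ with $\|\xi\|_2\le\varepsilon_n$ and*

$$
\big\|\rho_n^{1/2}h^\dagger\big(\langle h\psi_0|\phi\rangle Z+\langle h\psi_1|\xi\rangle\big)\big\|_2^2\le e^{-nc}\qquad\text{for all }h\in G.\tag{8}
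$$

*Then every $a<c-H(x)$ is $\kappa$-attainable.*

*Proof.* The representation $\det^2$ occurs at least twice in $V_{2d}$. Choose orthonormal $f_0,f_1\in V_{2d}$ with $Uf_i=(\det U)^2f_i$. Write $\varepsilon=\varepsilon_n$, and take as the frame
$$
\psi=\sqrt{1-\varepsilon}\,\psi_0\otimes f_0+\sqrt\varepsilon\,\psi_1\otimes f_1 .
$$
Fix $\delta>0$ and set
$$
\Omega=\int_Gh\big(\rho_n\otimes|\psi\rangle\langle\psi|\big)h^\dagger\,dh,\qquad Q=\{\Omega\le e^{-n(c-\delta)}\}.
$$

Given $U\in\mathrm U(d)$, apply the hypothesis to $\phi=U\psi_0$ and let
$$
\Xi=Z\otimes\phi\otimes f_0+\sqrt{(1-\varepsilon)/\varepsilon}\;\xi\otimes f_1 .
$$
Up to a phase, $\langle h\psi|\Xi\rangle$ equals $\sqrt{1-\varepsilon}\,(\langle h\psi_0|\phi\rangle Z+\langle h\psi_1|\xi\rangle)$. Hence (8) gives $\operatorname{Tr}\Xi^\dagger\Omega\,\Xi\le e^{-nc}$, and so $\|(\mathbf 1-Q)\Xi\|_2^2\le e^{-n\delta}$. On the other hand,
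$$
\big\|\Xi-(\det U)^{-2}\sigma_n^{1/2}\otimes U\psi\big\|_2\le\|Z-\sigma_n^{1/2}\|_2+3\sqrt\varepsilon .
$$
Thus $Q$ accepts $\sigma_n\otimes U|\psi\rangle\langle\psi|U^\dagger$ with probability tending to one, uniformly in $U$.

Let $\Lambda'$ be the tensor product of $\Lambda_{s'}$ with the projection onto $\operatorname{span}\{U\psi:U\in\mathrm U(d)\}$. This span has dimension at most $(m+2d+1)^{d^2}$, since $U\psi$ is a polynomial of degree $m+2d$ in the entries of $U$. For small $s'$ and large $n$, Lemma 2.1 therefore gives $\operatorname{Tr}\Lambda'\le e^{n(H(x)+2\delta)}$.

The test $T_n=Q\Lambda'Q$ commutes with $G$. It meets the first condition in (7) because the projections $Q$ and $\Lambda'$ both do. Finally,
$$
\operatorname{Tr}T_n(\rho_n\otimes|\psi\rangle\langle\psi|)=\operatorname{Tr}T_n\Omega\le e^{-n(c-\delta)}\operatorname{Tr}\Lambda'\le e^{-n(c-H(x)-3\delta)}.\qquad∎
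$$

**Theorem 4.2 (Achievability).** *For all $\sigma,\rho\in\mathcal D_d$ and $\kappa\ge\kappa_c(\sigma)$, we have $S_\kappa(\sigma\|\rho)=D(\sigma\|\rho)$.*

*Proof.* If $\sigma=\mathbf 1/d$, the two ends of (3) agree. So assume $\kappa_c=dx_1-1>0$. Fix $s>0$ and a finite $c<-\operatorname{Tr}\sigma\log\rho$.

*The amplitude to be cancelled.* Let $\Gamma=\{\rho_n\le e^{-nc}\}$ and $X=(\mathbf 1-\Gamma)Z$. Then

$$
\|\rho_n^{1/2}(Z-X)\|_2^2\le e^{-nc}.\tag{9}
$$

In the state $\sigma_n$, the observable $-\log\rho_n$ is a sum of i.i.d. $[0,\infty]$-valued variables with mean greater than $c$. Truncating them and applying (5) gives $\|X\|_2^2\le\operatorname{Tr}\sigma_n(\mathbf 1-\Gamma)\le e^{-2\gamma n}$ for some $\gamma>0$.

*The main branch.* Put
$$
b_i=\lceil n(x_1-x_i+2\sqrt s)\rceil,\qquad m=\sum_ib_i .
$$
Then $m/n\to\kappa':=\kappa_c+2d\sqrt s$. The numbers $b_i$ are constant on each eigenspace of $\sigma$. For each eigenspace, take that many copies of its normalized Slater determinant, and let $\eta\in V_m$ be the tensor product of all these vectors. Then $h\eta=\chi(h)\eta$ for a character $\chi$ of $G$ of weight $b$.

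*Counting weights.* Let $V'$ be the sum of the ranges of the $\Pi_\lambda$ with $\lambda_1\le n(x_1+\sqrt s)$. The projection $\Gamma$ commutes with each $\Pi_\lambda$, so Lemma 2.1(2) shows that $X\in\mathcal W:=\operatorname{Hom}(V(s),V')$. Let $G$ act on $\mathcal W$ by $Y\mapsto\overline{\chi(h)}\,hYh^\dagger$.

The weights of the conjugate representation $\overline{\mathcal W}$ have the form $b+\beta-\alpha$, where $\beta$ is a weight of $V(s)$ and $\alpha$ is a weight of $V'$. Their coordinates sum to $m$, and
$$
b_i+\beta_i-\alpha_i\ge n(x_1-x_i+2\sqrt s)+n(x_i-\sqrt s)-n(x_1+\sqrt s)=0.
$$
So every irreducible constituent of $\overline{\mathcal W}$ is a polynomial representation of $G$ of degree $m$. By Schur–Weyl duality for each eigenspace, it occurs in $V_m$.

*The small branch.* Choose one copy of each irreducible representation of $G$ in $V_m$. Let $u_1,\dots,u_N$ be the union of orthonormal bases of these copies. Write $i\sim j$ if $u_i$ and $u_j$ lie in the same copy, and let $d_i\le N$ be its dimension.

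By Schur orthogonality, the functions $\sqrt{d_i}\,\langle hu_i|u_j\rangle$ with $i\sim j$ are orthonormal in $L^2(G)$. Their conjugates are polynomials of degree $m$ in the entries of $h$, so $N\le(m+1)^{d^2}$. By the count of weights, their span contains all matrix coefficients of $\mathcal W$. Hence there are operators $F_{ij}$ with

$$
\overline{\chi(h)}\,hXh^\dagger=\sum_{i\sim j}\sqrt{d_i}\,\langle hu_i|u_j\rangle F_{ij},\qquad\sum_{i\sim j}\|F_{ij}\|_2^2=\|X\|_2^2.\tag{10}
$$

Let $k=\lceil\log_2N\rceil$. Tensor products of $f_0$ and $f_1$ give orthonormal vectors $y_1,\dots,y_N\in V_{2dk}$ that transform by $\det^{2k}$. On $m+2dk=m+O(\log n)$ qudits, define
$$
\psi_0=\eta\otimes y_1,\qquad\psi_1=N^{-1/2}\sum_iu_i\otimes y_i .
$$
For a unit vector $\phi$, set
$$
\xi=-\langle\psi_0|\phi\rangle\sum_{i\sim j}\sqrt{Nd_i}\,F_{ij}\otimes u_j\otimes y_i .
$$
Then $\|\xi\|_2\le Ne^{-\gamma n}\to0$. By (10) and $Z=hZh^\dagger$,
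$$
\langle h\psi_0|\phi\rangle Z+\langle h\psi_1|\xi\rangle=\overline{\chi(h)(\det h)^{2k}}\,\langle\psi_0|\phi\rangle\,h(Z-X)h^\dagger .
$$
So (9) implies (8).

Lemma 4.1 now shows that every finite $a<D(\sigma\|\rho)$ is $\kappa'$-attainable. Proposition 3.2 gives $S_{\kappa_c}\ge(\kappa_c/\kappa')D$. Letting $s\to0$ completes the proof. ∎

## 5 Lower bounds on the size of the frame

In this section $\rho$ is invertible. Put
$$
\sigma(t)=\rho^{it}\sigma\rho^{-it},\qquad p_i(t)=\langle i|\sigma(t)|i\rangle .
$$
Let $P_J$ be the weight projections of the joint system $V_n\otimes V_m$, and let $\mathcal P(Y)=\sum_JP_JYP_J$. For a pure frame $\omega=|\psi\rangle\langle\psi|$, define the law of the total weight,
$$
\nu_t(J)=\operatorname{Tr}P_J\big(\sigma(t)^{\otimes n}\otimes\omega\big).
$$
Under $\nu_t$, the vector $J$ is the sum of a multinomial vector with parameters $(n,p(t))$ and an independent nonnegative vector contributed by the frame.

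**Lemma 5.1 (Loss under pinching).** *For every pure state $\omega$ on $V_m$,*
$$
D\big(\mathcal P(\sigma_n\otimes\omega)\,\big\|\,\mathcal P(\rho_n\otimes\omega)\big)\le nD(\sigma\|\rho)-\frac\pi2\int_{\mathbb R}\frac{D(\nu_0\|\nu_t)}{\sinh^2\pi t}\,dt+d\log(n+m+1).
$$

*Proof.* Call the left side $D_{\mathcal P}$. Let $\iota_Jv=P_J(v\otimes\psi)$ and $\Omega_J=\iota_J\rho_n\iota_J^\dagger$. Functions of $\Omega_J$ are taken on its support, which is the range of $\iota_J$. For $\nu_0(J)>0$, define
$$
f_J(z)=\nu_0(J)^{-1}\operatorname{Tr}\big[(\iota_J\sigma_n^{1/2})^\dagger\,\Omega_J^{-z}\,\iota_J\rho_n^z\sigma_n^{1/2}\big].
$$
This function is entire, is bounded on the strip $0\le\operatorname{Re}z\le\frac12$, and has $f_J(0)=1$. Since $\sum_J\iota_J^\dagger\iota_J=\mathbf 1$ and pinching does not decrease entropy,

$$
\sum_J\nu_0(J)f_J'(0)=-\sum_J\operatorname{Tr}\iota_J\sigma_n\iota_J^\dagger\log\Omega_J+n\operatorname{Tr}\sigma\log\rho\ \ge\ D_{\mathcal P}-nD(\sigma\|\rho).\tag{11}
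$$

The operator $\Omega_J^{-1/2}\iota_J\rho_n^{1/2}$ is a partial isometry. The Cauchy–Schwarz inequality therefore gives
$$
|f_J(it)|^2\le\frac{\nu_t(J)}{\nu_0(J)},\qquad|f_J(\tfrac12+it)|^2\le\frac1{\nu_0(J)} .
$$

For $0<\theta<\frac12$, the value $\log|f_J(\theta)|$ is at most the integral of $\log|f_J|$ against the harmonic measure of the strip at $\theta$ [13]. This measure has mass $2\theta$ on the right edge, and on the left edge it has density
$$
w_\theta(t)=\frac{\sin2\pi\theta}{\cosh2\pi t-\cos2\pi\theta}.
$$
Averaging over $J$ gives
$$
\sum_J\nu_0(J)\log|f_J(\theta)|\le-\frac12\int w_\theta(t)D(\nu_0\|\nu_t)\,dt+\theta H(\nu_0).
$$
Divide by $\theta$ and let $\theta\downarrow0$. The left side tends to the left side of (11), and $w_\theta(t)/\theta\to\pi/\sinh^2\pi t$. Fatou's lemma and the bound $H(\nu_0)\le d\log(n+m+1)$ finish the proof. ∎

Now let $a<S_\kappa(\sigma\|\rho)$, and take tests as in Proposition 3.2(1). They commute with the diagonal unitaries, so their statistics are unchanged by $\mathcal P$. By (4), the pinched states have relative entropy at least $n(a-o(1))$. By joint convexity, this remains true with some pure component of $\omega_n$ in place of $\omega_n$. Hence there are pure frames with $\limsup m/n\le\kappa$ and

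$$
a\le D(\sigma\|\rho)-\frac{\pi}{2n}\int_{\mathbb R}\frac{D(\nu_0\|\nu_t)}{\sinh^2\pi t}\,dt+o(1).\tag{12}
$$

If $a<S_\kappa^{\rm sep}(\sigma\|\rho)$, these frames can be taken to be pure product states.

### 5.1 Arbitrary frames

**Proposition 5.2 (Converse bound).** *Let $\rho$ be invertible. If*
$$
0\le\kappa<\kappa_-(\sigma,\rho):=\sum_{i=1}^d\sup_{t\in\mathbb R}p_i(t)-1,
$$
*then $S_\kappa(\sigma\|\rho)<D(\sigma\|\rho)$.*

*Proof.* By continuity, there are numbers $q_i$, a number $\delta>0$ and nondegenerate compact intervals $I_i\not\ni0$ such that $\sum_iq_i>1+\kappa$ and $p_i(t)\ge q_i+\delta$ on $I_i$.

For large $n$, every total weight satisfies $\sum_iJ_i=n+m<n\sum_iq_i$. So for some $i$, which may depend on $n$, the event $\{J_i<nq_i\}$ has $\nu_0$-probability at least $1/d$.

The frame contributes a nonnegative amount to $J_i$. For $t\in I_i$, Hoeffding's inequality for the sample alone therefore bounds the $\nu_t$-probability of this event by $e^{-2n\delta^2}$. By (4), $D(\nu_0\|\nu_t)\ge2n\delta^2/d-\log2$ on $I_i$. Now (12) yields
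$$
S_\kappa(\sigma\|\rho)\le D(\sigma\|\rho)-\frac{\pi\delta^2}{d}\min_i\int_{I_i}\frac{dt}{\sinh^2\pi t}.\qquad∎
$$

**Proof of Theorem 1.1.** Sufficiency is Theorem 4.2. For necessity, let $v_0,\dots,v_{d-1}$ be the Fourier basis of $\mathbb C^d$, and let $\rho\propto\sum_ke^{-k}|v_k\rangle\langle v_k|$. Up to phases, the unitaries $\rho^{it}$ with $t\in\frac{2\pi}d\mathbb Z$ are the cyclic shifts of the eigenbasis of $\sigma$. Hence $\sup_tp_i(t)=x_1$ for every $i$, and $\kappa_-(\sigma,\rho)=dx_1-1$.

On invertible states, $\kappa_-(\sigma,\cdot)$ is a supremum of continuous functions. So for $\kappa<\kappa_c(\sigma)$, the set $\{\rho:\kappa_-(\sigma,\rho)>\kappa\}$ is open and nonempty. Proposition 5.2 applies on this set. ∎

### 5.2 Separable frames

**Proof of Theorem 1.2.** *Lower bound on the gap.* Let $F=\sum_{i:\,x_i>p_i(t)}J_i$. For a product frame, $F$ is a sum of $n+m$ independent $\{0,1\}$-valued variables. Its mean under $\nu_0$ exceeds its mean under $\nu_t$ by $\frac n2\|x-p(t)\|_1$. The variational formula for relative entropy and (5) give
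$$
D(\nu_0\|\nu_t)\ge\sup_u\Big(\frac{un}2\|x-p(t)\|_1-\frac{u^2(n+m)}8\Big)=\frac{n^2\|x-p(t)\|_1^2}{2(n+m)}.
$$
By (12), the lower bound holds with
$$
c=\frac\pi4\int_{\mathbb R}\frac{\|x-p(t)\|_1^2}{\sinh^2\pi t}\,dt .
$$
If $c=0$, then $\sigma(t)$ has the same diagonal and the same Hilbert–Schmidt norm as $\sigma$ for every $t$. This forces $\sigma(t)=\sigma$ for all $t$, and hence $[\sigma,\rho]=0$. So $c>0$.

*Upper bound on the gap.* Use the frame $\rho^{\otimes m}$ with $m=\lfloor\kappa n\rfloor$, where $\rho$ is the state for which the protocol is designed. Measure each frame qudit with the uniform POVM $d\,|u\rangle\langle u|\,du$. Let $\tau$ be the average of $(d+1)|u\rangle\langle u|-\mathbf 1$ over the outcomes. This estimate is covariant and unbiased, and $\mathbb E\|\tau-\rho\|=O(m^{-1/2})$.

Put $\mu=\lambda_{\min}(\rho)$ and $\ell(\tau)=-\operatorname{Tr}\sigma\log\tau$. Fix $\delta>0$, and choose $s$ as in Lemma 2.1(2). Reject unless $\tau\ge\frac\mu2\mathbf 1$. Otherwise apply to the sample the test
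$$
Q_\tau\Lambda_sQ_\tau,\qquad Q_\tau=\{\tau_n\le e^{-n(\ell(\tau)-\delta)}\}.
$$
The combined test commutes with $G$. For any rotation of the frame, $\tau\ge\frac\mu2\mathbf 1$ with probability tending to one. Chebyshev's inequality gives $\operatorname{Tr}\sigma_nQ_\tau\to1$ uniformly over such $\tau$. So the first condition in (7) holds.

Write $r=\|\tau-\rho\|/\mu$. Then $\rho\le(1+2r)\tau$ and $\tau\le(1+r)\rho$. By operator monotonicity of the logarithm, the second inequality gives $\ell(\tau)\ge\ell(\rho)-r$. The probability of accepting $\rho_n\otimes\rho^{\otimes m}$ is therefore at most
$$
e^{-n(D(\sigma\|\rho)-2\delta)}\,\mathbb E\,e^{3nr}.
$$
One outcome changes $\|\tau-\rho\|$ by at most $(d+1)/m$. By (5), $\mathbb E\,e^{3nr}\le e^{nC/\kappa+o(n)}$ with $C=9(d+1)^2/(8\mu^2)$. Apply Proposition 3.2(2) and let $\delta\to0$. ∎

## 6 The optimal gain from a small frame

In this section $\rho$ is invertible, and $\rho=R^\dagger R$ with $R$ upper triangular with positive diagonal. Constants $C,C'$ depend only on $\sigma$ and $\rho$.

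**Proposition 6.1 (Converse bound).** *For all $\kappa\ge0$ and $0<r\le\frac12$,*
$$
S_\kappa(\sigma\|\rho)\le S^{\rm Keyl}(\sigma\|\rho)+2\kappa\log(3/r)+Cr^2.
$$

*Proof.* Let $a$ be weakly $\kappa$-attainable, with tests $T_n$ and frames $\omega_n$ on $m$ qudits. Define positive operators $K_J$ on $V_n$ by
$$
\operatorname{Tr}K_JY=\operatorname{Tr}P_JT_nP_J(Y\otimes\omega_n).
$$
Then $K_JP_\beta=0$ unless $\beta\le J$ coordinatewise. Since $T_n$ commutes with every $P_J$, the sum $\sum_JK_J$ is the test induced on the sample. In particular $\operatorname{Tr}K_J\rho_n\le e^{-na}$ for large $n$.

Fix $s>0$. Lemma 2.1(1) gives $\sum_{J,\alpha}x^\alpha\operatorname{Tr}K_J\Lambda_sP_\alpha\to1$. There are polynomially many terms, and $x^\alpha\le e^{-nH(\alpha/n)}$. So we can choose $\alpha\le J$ with $|\alpha/n-x|\le\sqrt s$ such that $K=K_J$ and $P=\Lambda_sP_\alpha$ satisfy

$$
\operatorname{Tr}KP\ge e^{nH(\alpha/n)-o(n)}.\tag{13}
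$$

Let $g=R^\dagger$. For invertible $t=\operatorname{diag}(t_1,\dots,t_d)$, define
$$
f(t)=t^{J-\alpha}\operatorname{Tr}\big[K(t^{-1}gt)^{\otimes n}P\big]=\sum_{\beta\le J}t^{J-\beta}\operatorname{Tr}\big[KP_\beta\,g^{\otimes n}P\big].
$$
This is a polynomial of degree at most $m$. Since $g$ is triangular, the coefficient of $t^{J-\alpha}$ is $\prod_kR_{kk}^{\alpha_k}\operatorname{Tr}KP$.

We first bound $f$ on the polydisc $|t_i-1|\le r$. There $t^{-1}gt=gM$, where $M=\mathbf 1+O(r)$ is lower triangular with unit diagonal. The Cauchy–Binet formula gives $1\le\Delta_k(M^\dagger M)\le1+O(r^2)$. The matrices $M$ lie in a fixed compact subset of $\mathrm{GL}(d)$, so Lemma 2.1(4) yields $\|M^{\otimes n}P\|^2\le e^{Cn(r^2+\sqrt s)}$. Hölder's inequality for the product $PK^{1/2}\cdot K^{1/2}g^{\otimes n}\cdot M^{\otimes n}P$ now gives
$$
|f(t)|^2\le(3/2)^{2m}\operatorname{Tr}(KP)\operatorname{Tr}(K\rho_n)\,e^{Cn(r^2+\sqrt s)}.
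$$

Next let $t$ be in the unit torus. The polynomial $z\mapsto f(\mathbf 1+z(t-\mathbf 1))$ has degree at most $m$ and obeys the last bound for $|z|\le r/2$. By the maximum principle outside that disc, its modulus at $z=1$ is at most $(2/r)^m$ times its maximum on the disc. Every coefficient of $f$ is bounded by the maximum of $|f|$ on the torus. We conclude that
$$
\prod_kR_{kk}^{2\alpha_k}\operatorname{Tr}KP\le(3/r)^{2m}e^{-na}e^{Cn(r^2+\sqrt s)}.
$$
Insert (13), take logarithms, and let $n\to\infty$ and then $s\to0$. Since $L(\rho)=-2\sum_kx_k\log R_{kk}$, this gives the claimed bound for $a$. Proposition 3.2(1) completes the proof. ∎

**Proposition 6.2 (Achievability).** *If $[\sigma,\rho]\ne0$, then for all sufficiently small $\kappa>0$,*
$$
S_\kappa(\sigma\|\rho)\ge S^{\rm Keyl}(\sigma\|\rho)+\kappa\log(1/\kappa)-C'\kappa.
$$

*Proof.* We verify the hypothesis of Lemma 4.1 with $m=\lfloor\kappa n\rfloor$ and $s=\kappa^2$. By Lemma 2.1(3), a product of at most $m$ operators of the form $\widehat a$ maps $V(s)$ into $V(3\kappa)$.

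*The frame.* Let $\sigma'=R^{-1}\sigma R$. If $\sigma'=\sigma$, then $R$, $R^\dagger$ and $\rho$ all commute with $\sigma$. So $\sigma'\neq\sigma$. By triangularity, $\sigma'$ and $\sigma$ have the same diagonal blocks with respect to the eigenspaces of $\sigma$. Thus $\sigma'$ has a nonzero block between two distinct eigenspaces $A$ and $B$. We can then choose unit vectors $u\in A$, $v\in B$ and a number $z>0$ with

$$
\langle u|\sigma'|w\rangle=z\langle v|w\rangle\qquad\text{for all }w\in B.\tag{14}
$$

For $S\subseteq\{1,\dots,m\}$, let $\phi_S\in V_m$ be the product vector with $u$ at the positions in $S$ and $v$ elsewhere. Put $N_j=(m+1)\binom mj$ and
$$
\psi_0=v^{\otimes m},\qquad\psi_1=\sum_SN_{|S|}^{-1/2}\phi_S .
$$

*The correction.* For the $l$th frame qudit, define
$$
W_l=z^{-1}\sum_{|i\rangle\in A,\ |j\rangle\in B}\widehat e_{ji}\otimes e_{ij}^{(l)},\qquad W_S=\prod_{l\in S}W_l .
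$$
Each $W_l$ is a sum of swaps composed with projections onto $A$ and $B$, so it commutes with $G$. The $W_l$ commute with one another because $A\perp B$. Since $\operatorname{Tr}\sigma e_{ji}=0$ in each term, Lemma 2.1(3) bounds the norm of $W_l$ on $V(3\kappa)\otimes V_m$ by $C\sqrt\kappa$.

Let $k=\lceil4eC\sqrt\kappa\,m\rceil$, which is less than $m$ for small $\kappa$ and large $n$. We use the standard amplification polynomial in commuting variables,

$$
\sum_{|S|<k}\prod_{l\in S}X_l\prod_{l\notin S}(y_l-X_l)=\sum_Sc_{|S|}\prod_{l\in S}X_l\prod_{l\notin S}y_l .\tag{15}
$$

Its coefficients are $c_j=\sum_{i<k}(-1)^{j-i}\binom ji$. Thus $c_0=1$, $c_j=0$ for $0<j<k$, and $|c_j|\le2^j$.

Given a unit vector $\phi$, let $\phi'$ be its projection onto $B^{\otimes m}$, and set
$$
\xi=\sum_{|S|\ge k}c_{|S|}N_{|S|}^{1/2}\,W_S(Z\otimes\phi').
$$
In the term indexed by $S$, the frame qudits in $S$ lie in $A$ and the others lie in $B$. The terms are therefore orthogonal, and
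$$
\|\xi\|_2^2\le(m+1)\sum_{j\ge k}\binom mj^2(2C\sqrt\kappa)^{2j}\le(m+1)\sum_{j\ge k}\Big(\frac{2eC\sqrt\kappa\,m}j\Big)^{2j}\le2(m+1)4^{-k}\to0 .
$$

*The cancellation.* By the $G$-invariance of $W_S$ and $Z$,
$$
h^\dagger\big(\langle h\psi_0|\phi\rangle Z+\langle h\psi_1|\xi\rangle\big)=\sum_Sc_{|S|}\big\langle\phi_S\big|W_S(Z\otimes h^\dagger\phi')\big\rangle\,h^\dagger .
$$
The final factor $h^\dagger$ does not affect the norm in (8). Expand $h^\dagger\phi'$ in the product basis of $B^{\otimes m}$. The absolute values of its coefficients sum to at most $d^{m/2}$. A basis vector $w_1\otimes\dots\otimes w_m$ contributes the polynomial (15) applied to $Z$, with
$$
y_l=\langle v|w_l\rangle,\qquad X_l=z^{-1}\widehat{|w_l\rangle\langle u|}.
$$

In (8) we may replace $\rho_n^{1/2}$ by $R^{\otimes n}$. Moving $R^{\otimes n}$ to the right turns $X_l$ into $\widehat a_l$, where $a_l=z^{-1}R|w_l\rangle\langle u|R^{-1}$. By (14), $\operatorname{Tr}\sigma a_l=y_l$. So on $V(3\kappa)$ the factor $y_l-\widehat a_l$ has norm at most $C\sqrt\kappa\le1$, provided $C$ was chosen large enough, and $\widehat a_l$ has norm at most $2$.

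By Lemma 2.1(4), the range of $R^{\otimes n}Z$ lies in $V(s)$, and $\|R^{\otimes n}Z\|_2^2\le e^{-nL(\rho)+Cn\kappa}$. The left side of (15) has at most $2^m$ terms, each with at least $m-k$ factors $y_l-X_l$. The left side of (8) is therefore at most
$$
(16d)^m\,(C^2\kappa)^{m-k}\,e^{-nL(\rho)+Cn\kappa}.
$$
Since $k/n\to4eC\kappa^{3/2}$, condition (8) holds for large $n$ with $c=L(\rho)+\kappa\log(1/\kappa)-C'\kappa$. Lemma 4.1 and Proposition 3.2(2) finish the proof. ∎

**Proof of Theorem 1.3.** Proposition 6.1 with $\kappa=0$ and $r\to0$, together with (3), gives $S_0=S^{\rm Keyl}$. For $0<\kappa\le\frac14$, the choice $r=\sqrt\kappa$ gives $S_\kappa\le S^{\rm Keyl}+\kappa\log(1/\kappa)+O(\kappa)$. Proposition 6.2 is the matching lower bound. ∎

## Appendix A From invariant tests to covariant protocols

We prove Proposition 3.2(2). We may assume $a>0$. Fix $0<b<a$ and $0<\theta<\min\{1,\kappa/\kappa'\}$.

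*The block test.* By (4) and (7), we can choose a block length $\ell$ with the following properties. Write $T=T_\ell$ and $\omega=\omega_\ell$, and let $q_*$ and $g_*$ be the first and second probabilities in (7). Then
$$
\theta m_\ell/\ell\le\kappa,\qquad q_*>g_*,\qquad d_2(q_*\|g_*)>\ell b.
$$

For $0<\zeta<\frac12$ and $\tau,\upsilon\in\mathcal D_d$, define
$$
T_\tau=\zeta\mathbf 1+(1-2\zeta)\frac{\int e^{-\|\tau-U\sigma U^\dagger\|_1/\zeta}\,UTU^\dagger\,dU}{\int e^{-\|\tau-U\sigma U^\dagger\|_1/\zeta}\,dU},
$$
$$
g(\tau,\upsilon)=\operatorname{Tr}T_\tau(\upsilon^{\otimes\ell}\otimes\omega),\qquad q(\tau)=\min_U\operatorname{Tr}T_\tau(\tau^{\otimes\ell}\otimes U\omega U^\dagger)-\frac\zeta2 .
$$
The functions $g$ and $q$ are continuous, take values in $[\zeta/2,1-\zeta]$, and satisfy $q(\tau)<g(\tau,\tau)$. Also $T_{U\tau U^\dagger}=UT_\tau U^\dagger$, and hence $q(U\tau U^\dagger)=q(\tau)$.

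As $\zeta\to0$, the average defining $T_\sigma$ concentrates on $G$, so $T_\sigma\to T$. Since $d_2$ is lower semicontinuous, we can fix $\zeta$ with

$$
q(\sigma)>g(\sigma,\rho),\qquad d_2\big(q(\sigma)\,\|\,g(\sigma,\rho)\big)>\ell b.\tag{16}
$$

*The protocol.* Let $k=\lfloor\theta n/\ell\rfloor$ and use the frame $\omega^{\otimes k}$.

1. Run Keyl's protocol on $n-k\ell$ copies, obtaining $\tau$.
2. Divide the other copies into $k$ blocks, pair each block with a copy of $\omega$, and apply $T_\tau$ to each pair.
3. Report $\tau$ if at least $kq(\tau)$ of these tests accept. Otherwise report $\mathbf 1/d$.

This is a covariant POVM on sample and frame. Its frame ratio is at most $\kappa$, and the frame is fully separable if $\omega$ is.

*The rate function.* Let the true state be $\upsilon$. Given $\tau$, the number of acceptances is binomial with parameter $g=g(\tau,\upsilon)$. Write $q=q(\tau)$. By Stirling's formula, the two branches of step 3 have probabilities $e^{-n(\varphi_\pm(\tau)+o(1))}$, uniformly in $\tau$, where
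$$
\varphi_+=\tfrac\theta\ell\,d_2(q\|g)\,1_{q>g},\qquad\varphi_-=\tfrac\theta\ell\,d_2(q\|g)\,1_{q<g}.
$$
Both exponents are continuous in $\tau$. Cover $\mathcal D_d$ by small balls on which they are nearly constant, and apply Keyl's LDP. This shows that the joint law of $\tau$ and the branch satisfies an LDP with rates
$$
I_\pm(\tau\|\upsilon)=(1-\theta)S^{\rm Keyl}(\tau\|\upsilon)+\varphi_\pm(\tau).
$$
The report is a continuous function of $\tau$ and the branch. By the contraction principle it satisfies an LDP with rate
$$
I(\tau\|\upsilon)=\begin{cases}I_+(\tau\|\upsilon),&\tau\ne\mathbf 1/d,\\ \min\big\{I_+(\tau\|\upsilon),\ \min_{\tau'}I_-(\tau'\|\upsilon)\big\},&\tau=\mathbf 1/d.\end{cases}
$$

We have $\varphi_+(\upsilon)=0<\varphi_-(\upsilon)$. So $I_+(\cdot\|\upsilon)$ vanishes exactly at $\upsilon$, and the lower semicontinuous function $I_-(\cdot\|\upsilon)$ has a positive minimum. Thus $\upsilon$ is the unique zero of $I(\cdot\|\upsilon)$, and the LDP upper bound gives consistency.

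Finally $\sigma\ne\mathbf 1/d$, so (16) gives $I(\sigma\|\rho)\ge\theta b$. Let $b\uparrow a$ and $\theta\uparrow\min\{1,\kappa/\kappa'\}$. ∎
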